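# A Short Proof of Approximate Truthfulness in Mediated Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*— Han, Topcu, and Pappas proved that if a mediator schedules electric vehicle (EV) charging with an $\epsilon$-jointly differentially private mechanism, then truthful behavior is an $\eta$-approximate equilibrium with $\eta=\gamma+2\epsilon c_{\max}+\delta$. We prove this theorem in a few lines. In their model, prices and assigned charging rates are nonnegative and demands are bounded. It follows that a truthful user's entire bill is at most $\delta/2$, and that no deviation costs less than $-\gamma$. The theorem therefore holds with $\eta=\gamma+\delta/2$ and without the privacy hypothesis. If users cannot charge at negative rates, $\eta=\delta/2$ suffices. An example shows that the coefficient $1/2$ cannot be lowered in general, even for private mechanisms.**

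## I. Introduction

A mediator that coordinates EV charging depends on the users in two ways: they must report their demands correctly, and they must charge as instructed. A mechanism is approximately truthful if no single user can save much by doing otherwise.

McSherry and Talwar [5] introduced differential privacy as a tool for obtaining such guarantees. Kearns et al. [4] defined *joint* differential privacy, and they and Rogers and Roth [7] showed that a jointly private mediator which computes an approximate equilibrium is approximately truthful. Han, Topcu, and Pappas [3] brought this approach to EV charging. Their main theorem [3, Theorem 10] does not require the mediator to compute an equilibrium. Its proof combines three lemmas with a change of distribution justified by privacy. Later work treats cloud-based [2] and fully distributed [1] optimization, again through privacy. We know of no proof of the theorem other than the one in [3].

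*Contribution:* We prove a stronger form of [3, Theorem 10] without comparing the truthful and untruthful outcomes at all. We bound the first cost from above and the second from below. This suffices because the error term $\delta$ is already at least twice the truthful user's bill. The proof thus also shows that this particular guarantee owes nothing to privacy. A caution in a similar spirit is due to Nissim et al. [6], who noted that differential privacy makes false reports approximately optimal as well as true ones.

*Paper organization:* Section II recalls the game. Section III contains the complete proof. Section IV, which the proof does not use, examines what privacy can and cannot add.

## II. The charging game

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\mathbf 1$ for the all-ones vector, and $\preceq$ for the entrywise order. Deleting entry $i$ of a tuple $u$ gives $u_{-i}$. All sets and maps are assumed measurable.

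### B. Schedules and costs

The model is that of [3]. There are $n$ users and $T$ time steps. User $i$ has a demand $E_i$ and rate limits $\bar r_i\in\mathbb R^T$. The charging profiles that meet these specifications form the nonempty set
$$\mathcal C_i=\{x\in\mathbb R^T: 0\preceq x\preceq \bar r_i,\ \mathbf 1^\top x=E_i\}.$$
The mediator assigns a schedule $r=(r_1,\dots,r_n)$ with $r_j\in\mathbb R^T$. If user $i$ then charges according to $x$, the cost to that user is
$$c(i,x,r)=\Big[\mu\Big(x+\sum_{j\ne i}r_j\Big)+\bar p\Big]^\top x+\lambda\|x-r_i\|^2, \tag{1}$$
where $\mu,\lambda>0$ and $\bar p\succeq0$. When everyone obeys, the price vector is
$$p(r)=\mu\sum_{j=1}^n r_j+\bar p,$$
and user $i$ pays $c(i,r_i,r)=p(r)^\top r_i$.

### C. Deviations and truthfulness

The mediator obtains the schedule by applying a randomized mechanism $M$ to the reported demands. Rate limits cannot be misreported.

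**Assumption 1** (Bounded demands)**.** *True and reported demands lie in $[0,E_{\max}]$, and $M$ takes values in*
$$\mathcal S=\{r: r_j\succeq0 \text{ and } \mathbf 1^\top r_j\le E_{\max}\text{ for all } j\}.$$

This adds nothing to the setting of [3]. There the schedule meets the reported specifications, and the bound $\|r_j\|_1\le E_{\max}$ is used in the proofs of Lemmas 6 and 7.

A *deviation* of user $i$ consists of a report $E_i'\in[0,E_{\max}]$ and a *policy* $f:\mathcal S\to\mathbb R^T$, which turns the mediator's schedule into the profile actually used. Throughout, $E$ is the tuple of true demands, $E'$ is $E$ with $E_i$ replaced by $E_i'$, and expectations are over
$$r\sim M(E),\qquad r'\sim M(E').$$

**Definition 2** (Gain)**.** The *gain* of the deviation is
$$G=\mathbb E\,c(i,r_i,r)-\mathbb E\,c(i,f(r'),r').$$
Truthful behavior is an *$\eta$-approximate equilibrium* if $G\le\eta$ for every user and every deviation.

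## III. Truthfulness via nonnegative prices

We first state the bound of [3]. We then prove one pointwise lemma, from which the theorem follows by taking expectations.

### A. The bound of Han, Topcu, and Pappas

**Definition 3** (Joint differential privacy [4])**.** The mechanism $M$ is *$\epsilon$-jointly differentially private* if
$$\mathbb P(M_{-i}(D)\in\mathcal R)\le e^\epsilon\,\mathbb P(M_{-i}(D')\in\mathcal R)$$
for every $i$, every set $\mathcal R$, and all $D,D'\in[0,E_{\max}]^n$ with $D_{-i}=D'_{-i}$.

Equations (5), (7), and (9) of [3] define the nonnegative quantities
$$
\begin{aligned}
\delta(r)&=2E_{\max}\,\|p(r)+\mu E_{\max}\mathbf 1\|_\infty,\\
c_{\max}&=\mu nE_{\max}^2+E_{\max}\|\bar p\|_\infty,\\
\gamma_i(r)&=\frac{\|p(r)+\mu r_i\|^2}{4(\mu+\lambda)}.
\end{aligned}
$$
Theorem 10 of [3] asserts that if $M$ is $\epsilon$-jointly differentially private with $\epsilon\in(0,1)$, then every deviation satisfies
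$$G\le\gamma+2\epsilon c_{\max}+\delta. \tag{2}$$

The notation of [3] suppresses the dependence of $\delta$ and $\gamma$ on the schedule. The proof there uses $\delta$ at the truthful schedule and $\gamma$ at the schedule after the misreport, so we set
$$\delta=\mathbb E\,\delta(r),\qquad \gamma=\mathbb E\,\gamma_i(r'). \tag{3}$$
One may instead read $\delta$ and $\gamma$ as upper bounds over all users and all schedules the mediator can output, which gives a single $\eta$ for all deviations. Those bounds are at least the values in (3), so our theorem covers that reading too.

### B. Nonnegative prices imply the bound

**Lemma 4.** *For every $r\in\mathcal S$ and every user $i$:*

1) *$c(i,r_i,r)\le\delta(r)/2$;*
2) *$c(i,x,r)\ge0$ for all $x\succeq0$;*
3) *$c(i,x,r)\ge-\gamma_i(r)$ for all $x\in\mathbb R^T$.*

*Proof:* Since $p(r)\succeq0$, $r_i\succeq0$, and $\mathbf 1^\top r_i\le E_{\max}$,
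$$c(i,r_i,r)=p(r)^\top r_i\le E_{\max}\|p(r)\|_\infty\le\delta(r)/2 .$$
If $x\succeq0$, both terms of (1) are nonnegative. For arbitrary $x=r_i+h$,
$$c(i,x,r)=p(r)^\top r_i+\big(p(r)+\mu r_i\big)^\top h+(\mu+\lambda)\|h\|^2\ge-\gamma_i(r),$$
because $p(r)^\top r_i\ge0$ and $v^\top h+a\|h\|^2\ge-\|v\|^2/(4a)$ for every vector $v$ and every $a>0$. ■

**Theorem 5** (Approximate truthfulness)**.** *Let $M$ be any mechanism, private or not, that satisfies Assumption 1. Then every deviation has*
$$G\le\gamma+\delta/2 .$$
*In particular, (2) holds for every $\epsilon\ge0$. If the policy takes only nonnegative values, then $G\le\delta/2$.*

*Proof:* By Lemma 4, $\mathbb E\,c(i,r_i,r)\le\delta/2$. By the same lemma, $\mathbb E\,c(i,f(r'),r')$ is at least $-\gamma$, and is at least $0$ if $f\succeq0$. Subtract. ■

Part 3 of the lemma completes the same square as [3, Lemma 9]. It is needed only for policies that charge at negative rates. The proof in [3] compares each policy with the best one in $\mathcal C_i$, so it treats policies as taking values in $\mathcal C_i$. For those policies, parts 1 and 2 are the whole argument: the truthful bill is at most $\delta/2$, and a user cannot save more than the bill.

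*Remark* 6. Algorithm 1 of [3] gives each user a convex combination of projections onto that user's reported constraint set. Its output therefore lies in $\mathcal S$, and Theorem 5 applies to it at any noise level, including zero. The privacy of that algorithm [3, Theorem 13] is a separate statement, which we neither use nor reprove.

## IV. The role of joint differential privacy

### A. Privacy alone does not improve the coefficient of $\delta$

Joint privacy does not restrict how a user's report affects that user's own assignment. As a result, a user may be able to save almost the entire bill.

**Proposition 7.** *For every $\kappa<1/2$ there are a game, an $\epsilon\in(0,1)$, and an $\epsilon$-jointly differentially private mechanism meeting the reported specifications, such that some deviation whose policy takes values in $\mathcal C_i$ has*
$$G>\gamma+2\epsilon c_{\max}+\kappa\delta .$$

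*Proof:* Let $n=T=2$, $\mu=E_{\max}=E_1=E_2=1$, and $\bar r_1=\bar r_2=(1,1)$. For $P>1$, put $\bar p=(P,0)$, $\lambda=P^2$, and $\epsilon=1/P$. The mediator assigns $(1,0)$ to a user who reports $1$, and $(0,d)$ to a user who reports $d<1$. Each assignment depends only on its recipient's report, so the mechanism is $\epsilon$-jointly differentially private.

When truthful, user 1 pays $P+2$. By reporting $1-1/P$ and charging $(0,1)\in\mathcal C_1$, the user pays $1+\lambda/P^2=2$. Hence $G=P$. On the other hand,
$$\delta=2(P+3),\qquad 2\epsilon c_{\max}=\frac{2(P+2)}{P}\le6,\qquad \gamma=\frac{(P+1)^2+4(1-1/P)^2}{4(1+P^2)}\le1 .$$
Since $2\kappa<1$, we have $P>7+2\kappa(P+3)$ for large $P$. ■

### B. Privacy helps when assignments are near best responses

To replace $\delta$ by a quantity that can be small, define
$$b_i(r_{-i})=\min_{x\in\mathcal C_i}\Big[\mu\Big(x+\sum_{j\ne i}r_j\Big)+\bar p\Big]^\top x,\qquad \rho_i=\mathbb E\big[c(i,r_i,r)-b_i(r_{-i})\big].$$
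Thus $\rho_i$ is the expected excess of the truthful bill over the cheapest way to meet the same demand. The next bound is the standard argument of [4], [7], applied after dropping the penalty in (1).

**Proposition 8.** *Suppose that Assumption 1 holds and that $M$ is $\epsilon$-jointly differentially private. Then every deviation of user $i$ whose policy takes values in the true set $\mathcal C_i$ has $G\le\rho_i+\epsilon c_{\max}$.*

*Proof:* For $x\in\mathcal C_i$ and $r\in\mathcal S$, the entries of $x+\sum_{j\ne i}r_j$ lie in $[0,nE_{\max}]$. Hence $0\le b_i\le c_{\max}$, and
$$\mathbb E\,c(i,f(r'),r')\ \ge\ \mathbb E\,b_i(r'_{-i})\ \ge\ e^{-\epsilon}\,\mathbb E\,b_i(r_{-i})\ \ge\ \mathbb E\,b_i(r_{-i})-\epsilon c_{\max}.$$
The first step drops the penalty. The second applies Definition 3 to the sets $\{b_i>t\}$ and integrates over $t\ge0$. The third uses $e^{-\epsilon}\ge1-\epsilon$. Subtracting from $\mathbb E\,c(i,r_i,r)$ gives the claim. ■

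## V. Conclusions and future work

The approximate truthfulness theorem of [3] follows from nonnegative prices and bounded, nonnegative assignments, with a smaller error and no privacy hypothesis. A guarantee that is small relative to a user's bill requires more of the mediator than joint privacy, for instance that both terms in Proposition 8 be small. We have not determined whether the algorithm of [3] can be tuned to achieve this while keeping the grid's operating cost near its minimum.

## References

[1] Z. Chen, M. Egerstedt, and Y. Wang. Ensuring truthfulness in distributed aggregative optimization. *arXiv:2501.08512*, 2025.

[2] M. T. Hale and M. Egerstedt. Approximately truthful multi-agent optimization using cloud-enforced joint differential privacy. *arXiv:1509.08161*, 2015.

[3] S. Han, U. Topcu, and G. J. Pappas. An approximately truthful mechanism for electric vehicle charging via joint differential privacy. In *American Control Conference*, 2015.

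[4] M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. In *Conference on Innovations in Theoretical Computer Science*, pages 403–410, 2014.

[5] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *IEEE Symposium on Foundations of Computer Science*, pages 94–103, 2007.

[6] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *Conference on Innovations in Theoretical Computer Science*, pages 203–213, 2012.

[7] R. M. Rogers and A. Roth. Asymptotically truthful equilibrium selection in large congestion games. In *ACM Conference on Economics and Computation*, pages 771–782, 2014.
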